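# Optimistic Feasible Iteration for Reset-Free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a learning agent fails, it has to be reset from outside. For linear Markov decision processes, the best guarantee we know over $K$ episodes is $\tilde O(\sqrt K)$ resets together with $\tilde O(\sqrt K)$ regret. This paper shows that, with arbitrary feasible initial states, the optimal number of resets is of order $\log^2K$. The upper bound is attained by optimistic feasible iteration (OFI), a polynomial-time algorithm built on the feasibility function and region-wise update of feasible policy iteration. With dimension $d$ and horizon $H$, OFI has expected regret $\tilde O(\sqrt{d^3H^4K})$ and needs $O(d^5H\log^2(dHK))$ resets in expectation. It requires no known safe policy, safety margin, or bounded Lagrange multiplier. Conversely, every algorithm with regret at most $K^{1-\alpha}$, for a fixed $\alpha>0$, needs $\Omega(d\log^2K)$ resets.

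## I. Introduction

Reinforcement learning (RL) on a physical system is often limited by the number of human interventions it requires [1]. A robot that falls over cannot continue until somebody picks it up. Nguyen and Cheng [2] formalized this as *reset-free RL*: the learner should compete with the best policy that never needs a reset, and should itself need few resets. For linear Markov decision processes (MDPs) [3], they bounded both the regret and the number of resets by $\tilde O(\sqrt{d^3H^4K})$. To our knowledge, it has remained open whether the number of resets must grow polynomially in $K$.

One class of existing methods uses *multipliers* to put a price on failure. A price $\lambda$ tolerates a rewarding action whose failure probability is well below $1/\lambda$, while a high price magnifies estimation errors. The usual remedy is to tighten the constraint slightly. That is impossible here, because the permitted failure probability is already zero.

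A second class uses *action elimination*. In a small finite MDP, each observed failure can be traced to a state-action pair, which is then excluded. In a large state space, that pair may never recur. The learner must exclude actions it has not tried, without excluding any action whose failure probability is exactly zero.

Our starting point is feasible policy iteration (FPI), which Yang et al. [4] developed for known deterministic dynamics. FPI represents a feasible region as the zero set of a separate feasibility function and optimizes reward only inside that region. Because its regions change monotonically, reward optimization need not wait for them to converge.

We use this structure to solve the learning problem. OFI approximates the maximum feasible region from outside and tests each action against all feasibility functions constructed so far. The risk being tested is then monotone over episodes, and this monotonicity limits how often the learner can leave its current region. The result is $O(\log^2K)$ resets (Theorem V.1) at the same regret as in [2] (Theorem V.2). Theorem VI.1 shows that both logarithms are necessary.

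## II. Related Work

### A. Multiplier methods

The closest work is [2], which reduces reset-free RL to a game between a policy and a state-dependent multiplier. Its guarantee for linear MDPs also assumes that a saddle-point multiplier is bounded and linear in known features. Ghosh et al. [5] obtain zero cumulative violation in linear constrained MDPs under Slater's condition, which fails in our setting. Wei et al. [6] obtain $\tilde O(\sqrt K)$ violation of instantaneous constraints. They compare noisy costs with a threshold, whereas a reset is an observed event.

### B. Action elimination methods

Castellano et al. [7] show that unsafe actions in a finite MDP with almost-sure constraints can be detected with limited exposure. Xiong et al. [8] treat step-wise constraints in tabular MDPs, including states from which a violation cannot be avoided. Zuo et al. [9] study instance-dependent regret under step-wise constraints. With linear features, Amani et al. [10] and Kitamura et al. [11] satisfy their constraints throughout learning, but start from known safe actions or policies with a positive margin.

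### C. Estimation methods

Our tools have the following origins. The likelihood argument in Lemma V.1 is classical [12], and it gives fast rates when a single cost with a small optimum is minimized [13], [14]. Vanishing noise also gives polylogarithmic regret in certain linear bandits [15]. These results do not optimize a second objective over the zero-cost policies.

Regression weights that combine variance and uncertainty appear in [16], [17], and [17] also uses monotone value estimates. Our weighting operator adapts the Lewis weight iteration [18], and our exchange procedure follows Fedorov [19]. The reward analysis is that of [3], [20]. The lower bound uses a change of measure in the style of [21].

## III. Problem Formulation

### A. Linear Markov decision process with reset states

Consider an episodic MDP with a measurable state space $\mathcal X$, a finite action set $\mathcal U$, horizon $H$, transition kernels $P_h$, and rewards $r_h\in[0,1]$. We write $P_hv(x,u)$ for the expectation of $v$ at the next state.

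**Definition III.1 (Linear MDP).** There are a known map $\phi:\mathcal X\times\mathcal U\to\mathbb R^d$, unknown vectors $\theta_h$, and unknown $\mathbb R^d$-valued signed measures $\mu_h$ such that
$$r_h(x,u)=\phi(x,u)^\top\theta_h,\qquad P_h(\cdot\mid x,u)=\phi(x,u)^\top\mu_h(\cdot).$$
Moreover, $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int v\,d\mu_h\|\le\sqrt d$ for every measurable $v:\mathcal X\to[0,1]$.

A measurable set $\mathcal Z\subseteq\mathcal X$ consists of the *reset states*. Its indicator $c(x)$ is observed at every visited state. An episode *needs a reset* if one of $x_1,\dots,x_{H+1}$ lies in $\mathcal Z$. Termination upon failure is the special case in which $\mathcal Z$ is absorbing and has zero reward.

### B. Feasibility in reset-free reinforcement learning

A state outside $\mathcal Z$ may still lead to a reset with positive probability under every policy. The following definition removes such states.

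**Definition III.2 (Maximum feasible region).** Let $\mathrm X^*_{H+1}=\mathcal X\setminus\mathcal Z$. For $h=H,\dots,1$, let
$$\mathrm U_h^*(x)=\{u:P_h(\mathrm X^*_{h+1}\mid x,u)=1\},\qquad \mathrm X_h^*=\{x\notin\mathcal Z:\mathrm U_h^*(x)\ne\emptyset\}.$$

From $x_1\in\mathrm X_1^*$, a policy avoids $\mathcal Z$ almost surely exactly when it almost surely uses actions in $\mathrm U_h^*(x_h)$. The best return of such a policy is $V_1^*(x_1)$, where $V_{H+1}^*=0$ and
$$V_h^*(x)=\max_{u\in\mathrm U_h^*(x)}(r_h+P_hV^*_{h+1})(x,u),\qquad x\in\mathrm X_h^*.$$
We set $V_h^*=0$ outside $\mathrm X_h^*$.

### C. Objective of reset-free reinforcement learning

The learner plays $K\ge2$ episodes. Each initial state $x_1^k$ is an arbitrary element of $\mathrm X_1^*$ and may depend on the past. This includes the protocol of [2], in which an episode starts where the previous episode or its reset ended, and that state is assumed feasible. The two quantities to be kept small are
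$$\mathrm{Reg}=\sum_{k=1}^K\Big(V_1^*(x_1^k)-\sum_{h=1}^Hr_h(x_h^k,u_h^k)\Big),\qquad \mathrm{Res}=\#\{k:\text{episode }k\text{ needs a reset}\}.$$

## IV. Feasibility Function and Supporting Operators

### A. Notation declaration

- For $A\succeq0$, let $\|v\|_A=(v^\top Av)^{1/2}$. The symbol $[\cdot]_a^b$ denotes clipping to $[a,b]$.
- For $\delta\in(0,1)$, let $\epsilon=1/K$, $\iota=\log(2dHK/\delta)$, $\beta=C_1d^2\iota$, and $\kappa=C_2dH\sqrt\iota$. Here $C_1$ and then $C_2$ are sufficiently large absolute constants.
- When the step $h$ is fixed, write $\phi_s=\phi(x_h^s,u_h^s)$, $r_s=r_h(x_h^s,u_h^s)$, and $x_s'=x_{h+1}^s$.

### B. Feasibility function

Our feasibility functions compare an estimated risk with its uncertainty. Each of the two is described by one matrix.

**Definition IV.1 (Feasibility function).** For $0\preceq M,B\preceq\beta I$, let
$$G_{M,B}(x,u)=\max\Big\{c(x),\ \big[K(\|\phi(x,u)\|_M-\|\phi(x,u)\|_B)-1\big]_0^1\Big\},$$
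and let $F_{M,B}(x)=\min_uG_{M,B}(x,u)$. In particular, $F_{0,0}=c$.

We have $|\|\phi\|_M-\|\phi\|_{M'}|\le\|M-M'\|^{1/2}$. Taking nets for the two matrices therefore gives a $\zeta$-cover of these functions in the supremum norm, with
$$\log(\text{size of cover})=O\big(d^2\log(d\beta K/\zeta)\big),\qquad 0<\zeta\le1.\tag{1}$$

### C. Exchange procedure

We need to summarize many linear functions by one matrix. Let $\mathcal S\subset\mathbb R^d$ be a finite nonempty set of vectors with norms at most $\sqrt d$. The *exchange procedure* keeps a list of $2d$ vectors and the sum $A$ of their outer products. The initial list contains each scaled basis vector $\epsilon e_i$ twice.

While some $w\in\mathcal S$ has $\rho:=(1+\|w\|_{A^{-1}}^2)^{1/2}>2$, add $w$ to the list and delete a member $v$ that minimizes $\|v\|_{(A+ww^\top)^{-1}}$. We call $\rho$ the *factor* of this exchange.

**Lemma IV.1 (Bounded total growth).** An exchange with factor $\rho$ produces a matrix $A'$ with $0\prec A'\preceq\rho^2A$. The product of all factors is at most $(dK^2)^d$, even if $\mathcal S$ is enlarged during the procedure. Whenever the procedure stops, every $\phi$ with $\|\phi\|\le1$ satisfies
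$$p(\phi)\le\sqrt3\,\|\phi\|_A\le\sqrt{6d}\,\max\{p(\phi),\epsilon\},\qquad p(\phi):=\max_{w\in\mathcal S}|\phi^\top w|.\tag{2}$$

*Proof.* The matrix $\tilde A=A+ww^\top$ satisfies $\tilde A\preceq\rho^2A$ and $\det\tilde A=\rho^2\det A$. The $2d+1$ numbers $\|v\|^2_{\tilde A^{-1}}$ sum to $d$, so the smallest is below $1/2$. Hence
$$\det A'\ge\tfrac12\rho^2\det A\ge\rho\det A.$$
The determinant starts at $(2\epsilon^2)^d$. It never exceeds $(2d)^d$, because $\operatorname{tr}A\le2d^2$. This bounds the product of the factors.

At termination, $\|w\|_{A^{-1}}\le\sqrt3$ for all $w\in\mathcal S$, which gives the first inequality in (2). The second holds because each of the $2d$ listed vectors satisfies $|\phi^\top v|\le\max\{p(\phi),\epsilon\}$. ∎

### D. Weighting operator

A transition with low risk has low variance and should receive a large weight. Fix a step $h$. For a function $\sigma\ge\epsilon$ on feature vectors and a matrix $\Lambda\succ0$, define
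$$T_k^\sigma(\Lambda)=I+\sum_{s<k}\frac{\phi_s\phi_s^\top}{\sigma(\phi_s)+\sqrt\beta\,\|\phi_s\|_{\Lambda^{-1}}}.$$

**Lemma IV.2 (Monotonicity of the weighting operator).** The operator $T=T_k^\sigma$ preserves the order $\preceq$, and $T(\lambda\Lambda)\preceq\sqrt\lambda\,T(\Lambda)$ for $\lambda\ge1$. Starting from $I$, at most $d\log_2(1+K^2)$ applications of $T$ produce a matrix with
$$I\preceq\Lambda\preceq T(\Lambda)\preceq2\Lambda.\tag{3}$$

*Proof.* Increasing $\Lambda$ cannot increase any denominator, and multiplying $\Lambda$ by $\lambda$ divides each denominator by at most $\sqrt\lambda$. Since $T(I)\succeq I$, the iterates increase. They are bounded by $(1+K^2)I$, and the determinant at least doubles whenever $T(\Lambda)\preceq2\Lambda$ fails. ∎

## V. Optimistic Feasible Iteration

Before episode $k$, OFI sets $F_{H+1}^k=c$ and $V_{H+1}^k=0$. It then performs the following three operations for $h=H,\dots,1$.

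### A. Risk evaluation

All feasibility functions $F_{h+1}^1,\dots,F_{h+1}^k$ are kept. Their expectations at the next state are linear:
$$P_hF_{h+1}^j=\phi^\top w_j,\qquad w_j=\int F_{h+1}^j\,d\mu_h.$$
The *risk envelope* $p_k(\phi)=\max_{j\le k}|\phi^\top w_j|$ is nondecreasing in $k$.

Every $w_j$ with $j\le k$ is estimated afresh from all the data. Let $\ell(a,y)=a-(y+\epsilon)\log(a+\epsilon)$. Choose $\hat w_j$ to be feasible, and optimal within additive error $1$, for the convex program
$$\min_w\ \sum_{s<k}\ell\big(\phi_s^\top w,F_{h+1}^j(x_s')\big)\quad\text{subject to}\quad\|w\|\le\sqrt d,\quad\phi_s^\top w\ge-\epsilon/2\ \ (s<k).\tag{4}$$
The estimated envelope is $\hat p_k(\phi)=\max_{j\le k}|\phi^\top\hat w_j|$.

### B. Region identification

Compute $\Lambda_k$ satisfying (3) for $T=T_k^{\hat p_k+\epsilon}$. Run the exchange procedure on $\{\hat w_1,\dots,\hat w_k\}$ to obtain $\hat A$. Set
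$$M_k=\frac12\hat w_k\hat w_k^\top+\frac1{4d}\hat A,\qquad B_k=\beta\Lambda_k^{-1},\qquad G_h^k=G_{M_k,B_k},\qquad F_h^k=F_{M_k,B_k}.$$
Both matrices are bounded by $\beta I$. By (2), every feature vector satisfies
$$\|\phi\|_{M_k}\le\hat p_k(\phi)+\epsilon,\qquad|\phi^\top\hat w_k|\le\sqrt2\,\|\phi\|_{M_k},\qquad\hat p_k(\phi)\le\sqrt{12d}\,\|\phi\|_{M_k}.\tag{5}$$
An action is *admitted* at $x$ if $G_h^k(x,u)<1$. The *current region* is $\{x:F_h^k(x)<1\}$, the set of states that have an admitted action.

### C. Region-wise policy improvement

Let $\Gamma_k=I+\sum_{s<k}\phi_s\phi_s^\top$ and $\omega=\Gamma_k^{-1}\sum_{s<k}\phi_s\big(r_s+V_{h+1}^k(x_s')\big)$. Define
$$Q_h^k=\big[\phi^\top\omega+\kappa\|\phi\|_{\Gamma_k^{-1}}\big]_0^H,\qquad V_h^k(x)=\max_u\big(1-G_h^k(x,u)\big)Q_h^k(x,u).$$
Inside the current region, the policy takes an admitted action attaining this maximum. One exists because the other actions contribute zero. Outside the region, it takes an action minimizing $\|\phi\|_{M_k}-\|\phi\|_{B_k}$. In both cases,
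$$V_h^k(x_h^k)\le Q_h^k(x_h^k,u_h^k).\tag{6}$$

### D. Theoretical analysis

We first show that OFI never excludes a feasible action, and then bound how often it leaves its current region. Both arguments rest on the accuracy of (4).

**Lemma V.1 (Accuracy of risk evaluation).** With probability at least $1-\delta/4$, for all $h$, $k$, and $j\le k$, the estimates of episode $k$ satisfy $\|\hat w_j-w_j\|_{\Lambda_k}\le\sqrt\beta$. Consequently,
$$|\phi^\top(\hat w_j-w_j)|\le\|\phi\|_{B_k}\quad\text{for all }\phi.\tag{7}$$

*Proof.* Fix $h$, a function $F$ from Definition IV.1, and $w$ with $\|w\|\le\sqrt d$. Put
$$y_s=F(x_s'),\qquad \bar y_s=P_hF(x_h^s,u_h^s),\qquad a_s=\max\{\phi_s^\top w,-\epsilon/2\},$$
$$Z_s=\ell(\bar y_s,y_s)-\ell(a_s,y_s)+\big(\sqrt{\bar y_s+\epsilon}-\sqrt{a_s+\epsilon}\big)^2.$$
With $z=\sqrt{(a_s+\epsilon)/(\bar y_s+\epsilon)}$, direct substitution gives
$$e^{Z_s/2}=z^{y_s+\epsilon}e^{-(\bar y_s+\epsilon)(z-1)}.$$
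Since $y_s\in[0,1]$, we have $z^{y_s}\le1+y_s(z-1)$. Also $z^\epsilon\le e^{\epsilon(z-1)}$. Thus $e^{Z_s/2}$ has mean at most one, conditionally on the history up to $(x_h^s,u_h^s)$. By Ville's inequality, with probability at least $1-\delta'$, we have $\sum_{s<k}Z_s\le2\log(1/\delta')$ for all $k$.

The quantity $Z_s$ is $O(dK)$-Lipschitz in $(y_s,\bar y_s,a_s)$ on their ranges. Take a union bound over $h$ and over covers of $F$ and $w$ with mesh $1/(dK^2)$. By (1), with probability at least $1-\delta/4$,
$$\sum_{s<k}Z_s\le O\big(d^2\log(d\beta K)+\iota\big)\le\beta/8-1$$
for all $h,k,F,w$ simultaneously.

Apply this to $F=F_{h+1}^j$ and $w=\hat w_j$. The vector $w_j$ is feasible in (4), so the loss differences sum to at least $-1$. Hence
$$\sum_{s<k}\Big(\sqrt{\phi_s^\top w_j+\epsilon}-\sqrt{\phi_s^\top\hat w_j+\epsilon}\Big)^2\le\beta/8.$$
Let $v=\hat w_j-w_j$, $t_s=|\phi_s^\top v|$, and $\hat\sigma_s=\hat p_k(\phi_s)+\epsilon$. Both numbers under the square roots are at most $\hat\sigma_s+t_s$. Therefore
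$$\sum_{s<k}\frac{t_s^2}{\hat\sigma_s+t_s}\le\beta/2.$$

Suppose that $\lambda=\|v\|_{\Lambda_k}/\sqrt\beta>1$. By Cauchy–Schwarz,
$$\hat\sigma_s+t_s\le\lambda\big(\hat\sigma_s+\sqrt\beta\|\phi_s\|_{\Lambda_k^{-1}}\big).$$
Using $\Lambda_k\preceq T_k^{\hat p_k+\epsilon}(\Lambda_k)$ and $\|v\|^2\le4d\le\beta/2$, we obtain
$$\lambda^2\beta=\|v\|^2_{\Lambda_k}\le\|v\|^2+\lambda\sum_{s<k}\frac{t_s^2}{\hat\sigma_s+t_s}\le\lambda\beta.$$
This contradicts $\lambda>1$. ∎

Denote the event of Lemma V.1 by $\mathcal E$. On this event, every current region contains the maximum feasible region.

**Lemma V.2 (Region containment).** On $\mathcal E$, for all $h$ and $k$:

1. $G_h^k(x,u)=0$ whenever $x\in\mathrm X_h^*$ and $u\in\mathrm U_h^*(x)$. In particular, $F_h^k=0$ on $\mathrm X_h^*$.
2. The feature vector of every admitted action satisfies
$$\phi^\top w_k\le3(\|\phi\|_{B_k}+\epsilon),\qquad p_k(\phi)\le7\sqrt d\,(\|\phi\|_{B_k}+\epsilon).\tag{8}$$

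*Proof.* We prove item 1 by backward induction on $h$, for all $k$ together. The function $F_{H+1}^k=c$ vanishes on $\mathrm X_{H+1}^*$. Suppose that every $F_{h+1}^j$ vanishes on $\mathrm X_{h+1}^*$, and let $\phi=\phi(x,u)$ with $x\in\mathrm X_h^*$ and $u\in\mathrm U_h^*(x)$. Then $\phi^\top w_j=0$ for every $j$. By (5) and (7), $\|\phi\|_{M_k}\le\|\phi\|_{B_k}+\epsilon$, so $G_h^k(x,u)=0$.

An admitted action has $\|\phi\|_{M_k}<\|\phi\|_{B_k}+2\epsilon$. Combining this with (5) and (7) gives item 2. ∎

It remains to sum the uncertainties $\|\phi_k\|_{B_k}$. The difficulty is that $\Lambda_k$ need not increase. When a new dangerous set is found at step $h+1$, old transitions at step $h$ become riskier and lose weight. The next lemma charges this loss to the growth of the risk envelope.

**Lemma V.3 (Potential under growing risk).** Fix $h$ and assume $\mathcal E$. Let $\sigma_1,\dots,\sigma_K$ be functions on feature vectors such that $\sigma_k\ge p_k+\epsilon$ and $\sigma_{k+1}\le\rho_k\sigma_k$, where $\rho_k\ge1$. Put
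$$\eta_k=\|\phi_k\|_{B_k},\qquad\Xi_k=\min\Big\{1,\frac{\eta_k^2}{\beta(\sigma_k(\phi_k)+\eta_k)}\Big\}.$$
Then
$$\sum_{k=1}^K\Xi_k\le32d\Big(\log(1+K^2)+\sum_{k<K}\log\rho_k\Big).$$

*Proof.* Set $\rho_K=1$ and $\Sigma_1=I$. Define
$$\tau_k=\sqrt\beta\,\|\phi_k\|_{\Sigma_k^{-1}},\qquad\Sigma_k'=\Sigma_k+\frac{\phi_k\phi_k^\top}{\sigma_k(\phi_k)+\tau_k},\qquad\Sigma_{k+1}=\Sigma_k'/\rho_k.$$

We first show by induction that $\Sigma_k\preceq T_k^{\sigma_k}(\Sigma_k)$ for $k\le K$. Equality holds for $k=1$. If the claim holds for $k<K$, then
$$\Sigma_k'\preceq T_{k+1}^{\sigma_k}(\Sigma_k)\preceq T_{k+1}^{\sigma_k}(\Sigma_k')\preceq\rho_kT_{k+1}^{\sigma_{k+1}}(\Sigma_{k+1}).$$
The last inequality holds because replacing $(\sigma_k,\Sigma_k')$ by $(\sigma_{k+1},\Sigma_{k+1})$ multiplies each denominator by at most $\rho_k$. Dividing by $\rho_k$ completes the induction.

Next we compare $\Sigma_k$ with $\Lambda_k$. By (7),
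$$\hat p_k(\phi_s)+\epsilon+\|\phi_s\|_{B_k}\le2\big(\sigma_k(\phi_s)+\|\phi_s\|_{B_k}\big).$$
Together with (3), this gives $T_k^{\sigma_k}(\Lambda_k)\preceq4\Lambda_k$. Let $\lambda\ge1$ be the least number with $\Sigma_k\preceq\lambda\Lambda_k$. Lemma IV.2 gives
$$\Sigma_k\preceq T_k^{\sigma_k}(\Sigma_k)\preceq T_k^{\sigma_k}(\lambda\Lambda_k)\preceq4\sqrt\lambda\,\Lambda_k.$$
Thus $\lambda\le16$, and so $\eta_k\le4\tau_k$.

Finally, $\det\Sigma_k'=(1+\xi_k)\det\Sigma_k$, where
$$\xi_k=\frac{\tau_k^2}{\beta(\sigma_k(\phi_k)+\tau_k)}.$$
This expression increases with $\tau_k$, so $\Xi_k\le16\min\{1,\xi_k\}\le32\log(1+\xi_k)$. Since $\Sigma_{K+1}\preceq(1+K^2)I$,
$$\sum_k\log(1+\xi_k)=\log\det\Sigma_{K+1}+d\sum_k\log\rho_k\le d\log(1+K^2)+d\sum_k\log\rho_k.\qquad∎$$

The sets $\{w_1,\dots,w_k\}$ are nested, so Lemma IV.1 bounds their total growth. This gives the main result.

**Theorem V.1 (Number of resets).** With probability at least $1-\delta/2$, OFI satisfies
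$$\mathrm{Res}=O\Big(\min\big\{d^5H\,\iota\log(dK),\ \sqrt{d^3H^2K}\,\iota\big\}\Big).$$

*Proof.* Let
$$I_h^k=\mathbf 1\big[G_h^k(x_h^k,u_h^k)<1\big]\,F_{h+1}^k(x_{h+1}^k)\in[0,1],$$
and let $\chi_h^k$ be its conditional mean given the history up to $(x_h^k,u_h^k)$. The conditional mean of $\exp(I_h^k-2\chi_h^k)$ is at most one. Hence, with probability at least $1-\delta/4$,
$$\sum_{k,h}I_h^k\le2\sum_{k,h}\chi_h^k+\log(4/\delta).\tag{9}$$
Assume (9) and $\mathcal E$.

By Lemma V.2, each episode starts with $F_1^k(x_1^k)=0$. If it needs a reset, there is a first $h$ with $F_{h+1}^k(x_{h+1}^k)=1$. The state $x_h^k$ then lies in the current region, so its action is admitted and $I_h^k=1$. Thus $\mathrm{Res}\le\sum_{k,h}I_h^k$.

Fix $h$ and write $\chi_k=\chi_h^k$. This number is $\phi_k^\top w_k$ if the action is admitted, and zero otherwise. By (8), episodes with $\eta_k\le\epsilon$ contribute at most $6$ to $\sum_k\chi_k$. In every other episode with an admitted action,
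$$\chi_k\le\min\{1,6\eta_k\},\qquad p_k(\phi_k)\le14\sqrt d\,\eta_k.\tag{10}$$

For the analysis only, run the exchange procedure on the true sets $\{w_1,\dots,w_k\}$, carrying the list over from each $k$ to the next. Let $A_k$ be the resulting matrix, and let $\rho_k$ be the product of the factors between $A_k$ and $A_{k+1}$. By Lemma IV.1, the functions
$$\sigma_k(\phi)=\sqrt3\,\|\phi\|_{A_k}+\epsilon$$
satisfy the hypotheses of Lemma V.3, and $\sum_k\log\rho_k\le d\log(dK^2)$.

In the episodes covered by (10), inequality (2) gives $\sigma_k(\phi_k)+\eta_k\le37d\,\eta_k$. It follows that $\chi_k\le222\,d\beta\,\Xi_k$ in these episodes. Therefore
$$\sum_k\chi_k=O\big(d^3\beta\log(dK)\big)=O\big(d^5\iota\log(dK)\big).$$

For the second bound, apply Lemma V.3 with $\sigma_k\equiv2$ and $\rho_k=1$. This is allowed because $p_k\le1$ on feature vectors. In the episodes covered by (10), we now have $\chi_k^2\le108\beta\,\Xi_k$. Cauchy–Schwarz gives $\sum_k\chi_k=O(\sqrt{d^3K}\,\iota)$.

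Summing either bound over $h$ and using (9) finishes the proof. ∎

Since no feasible action is excluded, the reward estimates stay optimistic while the regions are still changing.

**Theorem V.2 (Regret).** With probability at least $1-\delta$, OFI satisfies both the bound of Theorem V.1 and
$$\mathrm{Reg}=O\big(\sqrt{d^3H^4K}\,\iota\big).$$

*Proof.* We use the following form of [3, Lemma D.4]. Suppose that a class of functions bounded by $H$ has a $\zeta$-cover of size $\mathcal N$. For fixed $h$, with probability at least $1-\delta'$, all $k$ and all $V$ in the class satisfy
$$\Big\|\sum_{s<k}\phi_s\big(V(x_s')-P_hV(x_h^s,u_h^s)\big)\Big\|^2_{\Gamma_k^{-1}}\le4H^2\Big(\frac d2\log(k+1)+\log\frac{\mathcal N}{\delta'}\Big)+8k^2\zeta^2.$$

Our value functions are determined by a vector $\omega$ with $\|\omega\|\le2HK$, a matrix $\kappa^2\Gamma^{-1}\preceq\kappa^2I$, and the matrices $M,B$. As in (1), $\log\mathcal N=O(d^2\log(d\beta\kappa HK))$ for $\zeta=1/K$.

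Moreover, $r_h+P_hV_{h+1}^k=\phi^\top\omega^*$ for some $\omega^*$ with $\|\omega^*\|\le2H\sqrt d$. The vector $\Gamma_k(\omega-\omega^*)$ equals the sum displayed above, with $V=V_{h+1}^k$, minus $\omega^*$. Take $\delta'=\delta/(4H)$. For sufficiently large $C_2$, with probability at least $1-\delta/4$, all $h$ and $k$ satisfy
$$\big|\phi^\top\omega-r_h-P_hV_{h+1}^k\big|\le\kappa\|\phi\|_{\Gamma_k^{-1}}.\tag{11}$$

Assume (11) and $\mathcal E$. We show by backward induction that $V_h^k\ge V_h^*$. This is immediate for $h=H+1$ and outside $\mathrm X_h^*$. At $x\in\mathrm X_h^*$, let $u^*\in\mathrm U_h^*(x)$ be optimal. Lemma V.2 gives $G_h^k(x,u^*)=0$, and therefore
$$V_h^k(x)\ge Q_h^k(x,u^*)\ge\min\big\{H,(r_h+P_hV_{h+1}^k)(x,u^*)\big\}\ge V_h^*(x).$$

Applying (6) and (11) along each trajectory now gives
$$\mathrm{Reg}\le\sum_{k,h}\Big(P_hV_{h+1}^k(x_h^k,u_h^k)-V_{h+1}^k(x_{h+1}^k)\Big)+2\kappa\sum_h\sum_k\|\phi_k\|_{\Gamma_k^{-1}},$$
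where $\phi_k$ and $\Gamma_k$ in the last sum belong to step $h$. By Azuma's inequality, the first sum is at most $H\sqrt{2HK\log(4/\delta)}$ with probability at least $1-\delta/4$. For each $h$, the elliptical potential lemma [20] gives $\sum_k\|\phi_k\|^2_{\Gamma_k^{-1}}\le2d\log(1+K)$. Cauchy–Schwarz and a union bound over the four events complete the proof. ∎

Taking $\delta=1/K$ gives the bounds in expectation stated in the abstract.

## VI. Lower Bound

The two logarithms in Theorem V.1 have separate causes. A zero of the failure probability may lie at any of about $\log K$ scales, and ruling out one scale with enough confidence costs about $\log K$ resets.

**Theorem VI.1 (Necessity of resets).** There is an absolute constant $c_0>0$ with the following property. Fix $\alpha\in(0,1/4]$, $d\ge4$, and $H\ge1$, and let $K$ be sufficiently large. Suppose that an algorithm has $\mathbb E\,\mathrm{Reg}\le K^{1-\alpha}$ on every instance with these parameters.

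1. On some instance with two actions and a prescribed sequence of initial states, $\mathbb E\,\mathrm{Res}\ge c_0\alpha d\log^2K$.
2. If $H=1$, then on some instance with a single initial state, $\mathbb E\,\mathrm{Res}\ge c_0\alpha\log K$.

*Proof.* For item 1, let
$$m=\lfloor(d-1)/3\rfloor,\qquad N=\lceil\log^2K\rceil,\qquad J=N\lfloor(\log K)/20\rfloor,\qquad z_j=\tfrac14e^{-j/N}.$$
The states are the pairs $(i,j)$ with $1\le i\le m$ and $1\le j\le J$, a state *good*, and a reset state *bad*. The action *wait* has reward $0$ and leads to *good*. At $(i,j)$, the action *go* has reward $1$. It leads to *bad* with probability $(z_j-\vartheta_i)^2$ and otherwise to *good*, where $\vartheta_i\in[0,1/4]$ is unknown. At *good* and *bad*, both actions behave as *wait*.

This is a linear MDP. Give *wait* a coordinate of its own. Give *go* at $(i,j)$ the features $\big((1-z_j)^2,\ 2z_j(1-z_j),\ z_j^2\big)$ in the $i$th block of three coordinates. In that block, take $\theta_h=(1,1,1)$ and
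$$\mu_h(\textit{bad})=\big(\vartheta_i^2,\ -\vartheta_i(1-\vartheta_i),\ (1-\vartheta_i)^2\big),\qquad\mu_h(\textit{good})=(1,1,1)-\mu_h(\textit{bad}).$$
Each of these two vectors, and their sum, has squared norm at most $3$. By convexity, the normalization in Definition III.1 holds.

The pairs are presented as initial states in lexicographic order, each for $n=\lfloor K/(mJ)\rfloor$ consecutive episodes. Any remaining episodes start at *good*. In instance $0$, all $\vartheta_i$ are zero. Instance $(i,j)$ differs only in that $\vartheta_i=z_j$.

We may assume that $\mathbb E\,\mathrm{Res}\le mJ/16$ on all these instances, since otherwise the conclusion holds. For large $K$, this bound is below $K^{1/2}$, and every nonzero failure probability is at least $(z_J/N)^2\ge K^{-1/4}$. On each instance, the expected number of plays with positive failure probability is therefore at most $K^{3/4}\le K^{1-\alpha}$.

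Let $R_{ij}$ be the expected number of resets from $(i,j)$ on instance $0$, and let $R=\sum_{i,j}R_{ij}$. At least half of the pairs have $R_{ij}\le1/8$. Fix such a pair, and consider histories up to its last episode. Let $E$ be the event that *go* is played fewer than $n/2$ times at $(i,j)$ and causes no reset there. Markov's inequality gives
$$\mathbb P_0(E)\ge1-\tfrac18-2K^{1-\alpha}/n\ge\tfrac12.$$
On instance $(i,j)$, the regret equals the number of waits at $(i,j)$ minus the number of plays of *go* at the other pairs. The expected number of these waits is thus at most $2K^{1-\alpha}$. Hence
$$\mathbb P_{ij}(E)\le4K^{1-\alpha}/n\le K^{-\alpha/2}.$$

Let $\mathbb P'$ be the law obtained from instance $(i,j)$ by restoring the failure probability $z_j^2$ at the single state $(i,j)$. This auxiliary model need not be linear. Histories in $E$ contain no failure at that state, so $\mathbb P'(E)\le\mathbb P_{ij}(E)$. By data processing,
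$$\mathrm{KL}(\mathbb P_0\|\mathbb P')\ge\mathbb P_0(E)\log\frac1{\mathbb P'(E)}-\log2\ge\frac\alpha5\log K.\tag{12}$$

On the histories considered, the two models differ only at the states $(i,l)$ with $l<j$. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le p\log(p/q)$ for $0<q\le p$. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P')=\sum_{l<j}\frac{R_{il}}{z_l^2}\,\mathrm{kl}\big(z_l^2,(z_l-z_j)^2\big)\le2\sum_{l<j}R_{il}\log\frac1{1-e^{-(j-l)/N}}.\tag{13}$$
Comparison with an integral shows that $\sum_{t\ge1}-\log(1-e^{-t/N})\le\pi^2N/6$. Summing (12) and (13) over the selected pairs yields
$$\frac{mJ}2\cdot\frac\alpha5\log K\le\frac{\pi^2}3NR.$$
Since $m\ge d/6$ and $J/N=\lfloor(\log K)/20\rfloor$, item 1 follows.

For item 2, use one block and let *good* be the only initial state. It has the action *wait* and $N$ versions of *go*, with parameters $z_j=(N+j)/(8N)$ for $1\le j\le N$. Instance $0$ has $\vartheta=0$, and instance $j$ has $\vartheta=z_j$. Every nonzero failure probability is at least $1/(64N^2)$, and we may assume at most $N/16$ expected resets on each instance.

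Let $R_j$ be the expected number of resets caused by action $j$ on instance $0$, and let $R=\sum_jR_j$. At least half of the indices have $R_j\le1/8$. For such an index, let $E$ be the event that action $j$ is played fewer than $K/2$ times and never fails. On instance $j$, the other actions are played at most $2K^{1-\alpha}$ times in expectation. The derivation of (12) thus applies to complete histories, with $n=K$ and with $\mathbb P'$ restoring the failure probability of action $j$.

Because $|z_l-z_j|\le z_l$, inequality (13) becomes
$$\mathrm{KL}(\mathbb P_0\|\mathbb P')\le2\sum_{l\ne j}R_l\log\frac{2N}{|l-j|}.$$
For each $l$, we have $\sum_{j\ne l}\log(2N/|l-j|)\le2N\log(2e)\le4N$. Summation gives $\frac N2\cdot\frac\alpha5\log K\le8NR$, which proves item 2. ∎

## VII. Practical Implementations

OFI never enumerates the state space. A feasibility function is stored as two $d\times d$ matrices and is evaluated only at visited states.

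For each episode and step, the algorithm solves at most $K$ programs of the form (4) to constant accuracy. Their feasible sets lie between balls of radii $\epsilon/2$ and $\sqrt d$, and their objectives are convex and $O(K^2)$-Lipschitz. The ellipsoid method therefore solves them in polynomial time. By Lemmas IV.1 and IV.2, the two matrix procedures take $O(d\log(dK))$ iterations each. The total number of arithmetic operations is polynomial in $d$, $H$, $K$, and $|\mathcal U|$. We have not evaluated the algorithm experimentally.

## VIII. Conclusion

This paper determines how the number of resets in a linear MDP must grow with the number of episodes. For fixed $d\ge4$ and $H$, with arbitrary feasible initial states, the answer at regret $\tilde O(\sqrt K)$ is $\Theta(\log^2K)$. Allowing regret $K^{1-\alpha}$ for a small fixed $\alpha>0$ does not change this order. The upper bound comes from learning feasibility separately from reward and keeping the tested risk monotone.

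Two gaps remain. The dependence on the dimension lies between $d$ and $d^5$. When the initial state is fixed, or is always inherited from the previous episode or its reset, our bounds place the number of resets between $\log K$ and $\log^2K$.
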